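\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\s}{\sigma}
\newcommand{\g}{\gamma}
\newcommand{\f}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wn}[1]{|\!|\!| #1 |\!|\!|}

\title[The Maximum Principle with transversal distributional terms]
{On the Pontryagin Maximum Principle\\ under higher order differential constraints\\ with transversal distributional terms}
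\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a Pontryagin Maximum Principle (PMP) for Mayer problems with measurable controls in a compact set, $\cC^1$ terminal constraints and differential constraints
$$\textstyle \frac{d^kx}{dt^k}=f(t,j^\ell x,u)+\sum_{\nu=1}^N b_\nu(t,j^{r+1}x)\,g_\nu(\f_\nu(t,j^rx)),\qquad \ell\le k-1,\quad r\le k-2,$$
where $j^ix$ is the $i$-jet of $x$. The map $f$ is $\cC^1$ in the jet variables. The $b_\nu$ and $\f_\nu$ are smooth, and each $b_\nu$ vanishes outside an interior time interval on which $\f_\nu$ has non-zero derivative along the optimal curve. The $g_\nu$ are arbitrary elements of $H^{1-\s}_\loc(\bR)$, where $\s=\min\{k-\ell,\frac{k-r}2\}\ge1$. The constraint may thus be discontinuous, unbounded or, if $\s>1$, distributional in the state. The exponent is sharp for every $(k,\ell,r)$: we construct a problem with $g_\nu\in H^s_\loc$ for all $s<1-\s$, whose adjoint problem is uniquely solvable and whose optimal control violates the maximum condition. For $N=0$ we recover, with a corrected adjoint problem, the higher order PMP of Cardin, Giannotti and Spiro.
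\end{abstract}
\maketitle

\section{Introduction}

In \cite[Thm.~1.1]{CGS}, Cardin, Giannotti and Spiro gave a Pontryagin Maximum Principle (PMP) for constraints of order $k$ on curves in $\bR^n$, expressed through a single adjoint curve $p(t)\in\bR^n$. Their right hand side is $\cC^{k-1}$, with one more derivative in the jet variables, and for $k>1$ their optimal control is piecewise $\cC^{k-1}$. These requirements grow with $k$, and in \cite[Rem.~1.2]{CGS} they are regarded as nearly minimal for a principle of that form. A reduction to first order leads to requirements that do not depend on $k$, typically $\cC^1$ or Lipschitz dependence on the state.

In this paper we show that a high order can \emph{lower} the regularity needed for the PMP, to the point that the constraint need not be a function of the state. This happens for terms that do not contain the control and whose singularities are crossed transversally. For such terms we find the exact Sobolev threshold.

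\smallskip
We write $x_{(i)}=D^ix=\frac{d^ix}{dt^i}$ and $j^ix=(x,x_{(1)},\dots,x_{(i)})$. Our problems have three ingredients:
\begin{itemize}[leftmargin=12pt]
\item[--] the \emph{controls}, which are all measurable curves $u:[0,T]\to K$, with $K\subset\bR^m$ compact;
\item[--] a fixed initial jet $j^{k-1}x(0)=\mathsf s_o$ and a constraint on $x:[0,T]\to\bR^n$ of the form
\begin{equation}\label{state}
x_{(k)}=f(t,j^\ell x,u(t))+\sum_{\nu=1}^N b_\nu(t,j^{r+1}x)\,g_\nu\big(\f_\nu(t,j^rx)\big),
\end{equation}
with $0\le\ell\le k-1$ and $0\le r\le k-2$;
\item[--] $\cC^1$ functions $\sC_0,\dots,\sC_e$ of $j^{k-1}x(T)$. The cost $\sC_0$ is to be minimised under the constraints $\sC_\alpha\le0$ for $1\le\alpha\le e'$ and $\sC_\alpha=0$ for $e'<\alpha\le e$.
\end{itemize}
We call $b_\nu$, $g_\nu$ and $\f_\nu$ the \emph{amplitude}, the \emph{profile} and the \emph{phase} of the $\nu$-th singular term, and we set
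\begin{equation}\label{sigma}
\s:=\min\Big\{k-\ell,\ \frac{k-r}2\Big\}\ge1,\qquad d:=\lfloor k-\s\rfloor .
\end{equation}
Then $\ell\le d$ and $r+1\le d$. If $N=0$, there is no $r$, we allow any $k\ge1$, and we take $\s=1$. The hypotheses are as follows.
\begin{itemize}[leftmargin=24pt]
\item[(A)] The map $f$ is differentiable in the jet variables. Both $f$ and this differential are measurable in $t$, jointly continuous in the other arguments and bounded on bounded sets.
\item[(B)] The $\bR^n$-valued $b_\nu$ and the real valued $\f_\nu$ are $\cC^\infty$, and $b_\nu(t,\cdot)=0$ for $t$ outside a compact interval $I_\nu\subset(0,T)$.
\item[(C)] Each $g_\nu$ belongs to $H^{1-\s}_\loc(\bR)$.
\end{itemize}

A \emph{process} is a pair $(u,x)$, formed by a control and a curve $x\in H^{k+1-\s}(0,T)$ with initial jet $\mathsf s_o$, such that the functions $\theta_\nu(t):=\f_\nu(t,j^rx(t))$ satisfy the \emph{transversality condition}
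\begin{equation}\label{trans}
\dot\theta_\nu(t)\ne0\qquad\text{for all }t\in I_\nu
\end{equation}
and \eqref{state} holds in the sense of distributions. In \S\ref{meaning} we check that the singular terms and the jets at $t=0,T$ are well defined. If $\s=1$, then \eqref{state} simply holds almost everywhere. A process is \emph{optimal} if it satisfies the terminal constraints and has least cost among the processes that do so.

Given a process $(u_o,x_o)$, we write $\partial_i=\partial/\partial x_{(i)}$ and introduce the $n\times n$ matrices of distributions
\begin{equation}\label{coeff}
A_i:=\partial_if+\sum_{\nu=1}^N\Big((\partial_ib_\nu)\,g_\nu(\theta_\nu)+b_\nu\,(\partial_i\f_\nu)\,g_\nu'(\theta_\nu)\Big),\qquad0\le i\le d,
\end{equation}
evaluated along the process and extended by zero outside $[0,T]$. For row vectors $\mu=(\mu_0,\dots,\mu_{k-1})$, the \emph{adjoint problem} for a row vector $p(t)$ is
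\begin{equation}\label{adj}
\begin{gathered}
(-D)^kp=\sum_{i=0}^d(-D)^i(pA_i)\quad\text{on }\bR,\\
p(t)=\pi_\mu(t):=\sum_{i=0}^{k-1}\mu_i\frac{(T-t)^{k-1-i}}{(k-1-i)!}\quad\text{for }t>T.
\end{gathered}
\end{equation}
The second line encodes the usual terminal conditions (Remark \ref{quasi}). The \emph{Pontryagin function} at time $t$ is $\sH^{(t)}(\omega):=p(t)f(t,j^\ell x_o(t),\omega)$. Our main result is the following.

\begin{theo}\label{main}
Assume {\rm(A), (B), (C)} and let $(u_o,x_o)$ be an optimal process. For every $\mu$, problem \eqref{adj} has exactly one solution $p\in H^\s_\loc(\bR)$. This solution is continuous and, if $\mu\ne0$, it vanishes identically on no open interval.

Moreover, there is $\lambda=(\lambda_0,\dots,\lambda_e)\ne0$, with $\lambda_0,\dots,\lambda_{e'}\ge0$ and $\lambda_\alpha\sC_\alpha(j^{k-1}x_o(T))=0$ for $1\le\alpha\le e'$, such that the solution with $\mu=-\sum_\alpha\lambda_\alpha\nabla\sC_\alpha(j^{k-1}x_o(T))$ satisfies
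\begin{equation}\label{max}
\sH^{(t)}(u_o(t))=\max_{\omega\in K}\sH^{(t)}(\omega)\qquad\text{for almost all }t\in[0,T].
\end{equation}
If there are no terminal constraints, one may take $\lambda_0=1$.
\end{theo}

Two special cases show the range of the theorem. If $f$ depends on the whole $(k-1)$-jet, as in \cite{CGS}, and $k\ge2$, one may add terms with arbitrary $L^2_\loc$ profiles, which can be unbounded on every interval. If $f$ and the phases involve no derivatives of $x$, the condition is $g_\nu\in H^{1-k/2}_\loc$. Dirac masses are then allowed for $k\ge4$, and any given compactly supported distribution is allowed for large $k$.

Our second result shows that the exponent in (C) cannot be lowered.

\begin{theo}\label{sharp}
Let $k\ge2$, $0\le\ell\le k-1$ and $0\le r\le k-2$, and let $\s$ be as in \eqref{sigma}. There is a problem satisfying {\rm(A)} and {\rm(B)}, with $n=4$, $K=[0,1]$, a linear cost, no terminal constraints and profiles in $H^s_\loc(\bR)$ for every $s<1-\s$, such that:
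\begin{itemize}[leftmargin=22pt]
\item[\rm(a)] each control determines exactly one solution of \eqref{state} and \eqref{trans} with initial jet $\mathsf s_o$ in $\bigcap_{s<k+1-\s}H^s(0,T)$;
\item[\rm(b)] the control $u_o\equiv0$ minimises the cost, the corresponding $A_i$ are bounded functions, and \eqref{adj} has a unique solution in $H^\s_\loc$ for $\mu=-\nabla\sC_0$;
\item[\rm(c)] for this solution, \eqref{max} fails at every point of an open interval.
\end{itemize}
\end{theo}

Let us compare these statements with earlier work. For $N=0$, Theorem \ref{main} removes the extra regularity assumed in \cite{CGS}. This case also follows from the classical PMP \cite{PBGM,Cl} by reduction to first order, and we claim no novelty for it. The new results are the case $N\ge1$ and its sharpness. There the reduced system is in general not Lipschitz, so Clarke's principle \cite{Cl} does not apply. Sussmann's principles \cite{Su1,Su2} admit discontinuous vector fields, but they assume a generalised differentiability of the reference field or of its flow. For \eqref{state}, the state $j^{k-1}x$ of the reduced system lies only in $H^{2-\s}$, and for $\s\ge\frac32$ it need not have values at intermediate times.

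The closest results with explicit hypotheses that we know of are the hybrid principles for dynamics that jump across interfaces \cite{HT,BBB,BBN}. They treat piecewise regular dynamics with finitely many crossings. They also let the jump depend on the control, so they are not special cases of Theorem \ref{main}. At our level of regularity such a dependence must be excluded (Remark \ref{noctrl}). In other directions, \cite{DFG} treats equations that are rough in time and smooth in the state, and \cite{FGBL} gives a weak PMP in a nonlinear theory of generalised functions.

Several ideas in the proofs come from elsewhere. Transversality as a substitute for continuity in differential equations appears in the work of Bressan and Shen \cite{BS}. Linear equations of higher order with coefficients in negative Sobolev spaces are well studied \cite{MS,Bo}, and \S\ref{linear} is a variant of that theory, proved with Bielecki's exponential weights \cite{Bi}. We also use Kato's scheme of boundedness in a strong norm and contraction in a weak one \cite{Ka}, and Gamkrelidze's chattering controls \cite{Ga}. The counterexamples exploit a resonance between fast oscillations, a mechanism known from \cite{KJ}.

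\begin{rem}\label{correction}
For $N=0$, problem \eqref{adj} differs in two respects from the one printed in the arXiv version of \cite{CGS}. First, we take $\mu=-\nabla\sC_0$, as in their first order formula (1.2), whereas their (1.6)--(1.8) have the opposite sign. Second, our $D$ also differentiates $u_o$, whereas their operator $\frac D{Dt}$ does not.

The second change is needed even for smooth data. Consider
$$\ddot x=u,\qquad\ddot y=(v-t)^2+(v-t)\dot x+\dot x^2,\qquad(u,v)\in[-1,1]^2,$$
on $[0,1]$, with zero initial jet and with the non-negative cost $\dot y(1)$. The control $(0,t)$ is optimal. If $\dot v$ is omitted, the adjoint problem gives $\ddot p_1=p_2=\pm1$. Hence $p_1\ne0$ almost everywhere, and $u=0$ is not a maximiser. Problem \eqref{adj} gives $p_1\equiv0$.
\end{rem}

In \S\ref{prelim} we collect the facts on Sobolev spaces that give a meaning to \eqref{state}. The adjoint problem is solved in \S\ref{linear}, and the two nonlinear estimates are proved in \S\ref{twolemmas}. Theorems \ref{main} and \ref{sharp} are proved in \S\ref{proofmain} and \S\ref{proofsharp}. Some open questions are listed in \S\ref{open}.

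\section{Preliminaries}\label{prelim}

\subsection{Notation and standard facts}
We write $\|\cdot\|_s$ for the norm of $H^s=H^s(\bR)$ and $\langle\cdot,\cdot\rangle$ for the distributional pairing. For two controls, $\dist(u,u')$ is the measure of $\{u\ne u'\}$. The constant $C$ may change from line to line.

Let $s>\frac12$. Then $H^s$ embeds in the bounded continuous functions, $L^1$ embeds in $H^{-s}$, and the following hold (see \cite[Ch.~4 and 5]{RS}).
\begin{itemize}[leftmargin=28pt]
\item[(S1)] $\|vw\|_a\le C\|v\|_s\|w\|_a$ for $|a|\le s$. By duality, $\|vw\|_{-s}\le C\|v\|_{-a}\|w\|_a$ for $0\le a\le s$.
\item[(S2)] If $F$ is $\cC^\infty$ and $F(0)=0$, then $v\mapsto F(v)$ maps bounded sets of vector valued $H^s$ functions into bounded sets of $H^s$.
\end{itemize}
With the help of cut-off functions, (S2) also applies on bounded intervals to any smooth $F(t,v)$.

\subsection{Composition with Sobolev diffeomorphisms}
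The next lemma is a one-dimensional form of known results (see \cite{IKT}). We include a proof because we need uniform constants.

\begin{lem}\label{comp}
Let $s>\frac12$ and $R\ge1$, and let $\theta\in\cC^1(\bR)$ satisfy $\dot\theta\ge1/R$ and $\|\dot\theta-1\|_s\le R$. Then
$$\|\psi\circ\theta\|_a+\|\psi\circ\theta^{-1}\|_a\le C\|\psi\|_a\qquad\text{for }0\le a\le s+1.$$
For $0\le a\le s$, the formula $\langle g\circ\theta,\psi\rangle:=\langle g,(\psi/\dot\theta)\circ\theta^{-1}\rangle$ extends composition to $g\in H^{-a}$, and $\|g\circ\theta\|_{-a}\le C\|g\|_{-a}$. The constants depend only on $s$, $a$ and $R$.
\end{lem}

\begin{proof}
The map $\theta$ is bi-Lipschitz, with constants controlled by $s$ and $R$. This gives the first estimate for $a=0,1$, and by interpolation for $0\le a\le1$. By (S1) and (S2), multiplication by $\dot\theta$ or by $1/\dot\theta$ is bounded on $H^a$ for $0\le a\le s$. For such $a$, the identities
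$$(\psi\circ\theta)'=(\psi'\circ\theta)\,\dot\theta,\qquad(\psi\circ\theta^{-1})'=(\psi'/\dot\theta)\circ\theta^{-1}$$
carry the first estimate from $a$ to $a+1$. This proves it in the whole range. The second estimate follows by duality.
\end{proof}

The facts (S1), (S2) and the lemma, with the same proof, also hold in the $2\pi$-periodic Sobolev spaces, when $\theta(t)-t$ is periodic.

\subsection{The meaning of the differential constraint}\label{meaning}
Assume (A), (B), (C), and let $x\in H^{k+1-\s}(0,T)$ satisfy \eqref{trans}. By \eqref{sigma},
\begin{equation}\label{jets}
j^dx\in H^1(0,T),\qquad j^{r+1}x\in H^\s(0,T),\qquad j^rx\in H^{\s+1}(0,T).
\end{equation}
In particular $\theta_\nu\in H^{\s+1}(0,T)\subset\cC^1$. After changing the sign of $\f_\nu$ and reflecting $g_\nu$ if necessary, we have $\dot\theta_\nu>0$ on $I_\nu$. Choose $\zeta\in\cC^\infty_c(0,T)$ with $0\le\zeta\le1$, equal to $1$ near $I_\nu$ and supported in $\{\dot\theta_\nu>0\}$. Define $\Theta$ by
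\begin{equation}\label{Theta}
\dot\Theta=\zeta\dot\theta_\nu+1-\zeta,\qquad\Theta=\theta_\nu\ \text{near }I_\nu.
\end{equation}
Lemma \ref{comp} applies to $\Theta$ with $s=\s$. It defines, near $I_\nu$, the distributions $g_\nu(\theta_\nu)\in H^{1-\s}_\loc$ and $g_\nu'(\theta_\nu)\in H^{-\s}_\loc$. They do not depend on $\zeta$, because the formula in the lemma is local. By (S1) and \eqref{jets}, the $\nu$-th singular term is an element of $H^{1-\s}$ supported in $I_\nu$.

If $x$ solves \eqref{state}, then $x_{(k)}$ is bounded near $0$ and near $T$. Hence the jets $j^{k-1}x(0)$ and $j^{k-1}x(T)$ exist.

Finally, set $a_i:=\min\{\s,k-\s-i\}\ge0$ for $0\le i\le d$. Then
\begin{equation}\label{Areg}
A_i\in H^{-a_i},\qquad\supp A_i\subset[0,T].
\end{equation}
Indeed, the first term of \eqref{coeff} is bounded. The terms with $g_\nu$ lie in $H^{1-\s}$ and occur only for $i\le r+1$, where $a_i\ge\s-1$. The terms with $g_\nu'$ lie in $H^{-\s}$ and occur only for $i\le r$, where $a_i=\s$. By (S1), the products $pA_i$ are therefore defined for $p\in H^\s_\loc$.

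\section{The linearised constraint and the adjoint problem}\label{linear}

In this section we use only \eqref{Areg}. For real $\g$ with $|\g|\ge1$, let $X^s_\g:=e^{\g t}H^s$, with the norm
$$\|w\|_{s,\g}:=\big\|(\g^2+\xi^2)^{s/2}\,\mathcal F(e^{-\g t}w)(\xi)\big\|_{L^2},$$
where $\mathcal F$ is the unitary Fourier transform. The operator $D$ is an isometry of $X^s_\g$ onto $X^{s-1}_\g$, and $X^{-s}_{-\g}$ is isometrically the dual of $X^s_\g$. We set
$$\cM w:=\sum_{i=0}^dA_iD^iw,\qquad\cL:=D^k-\cM,\qquad\cL^*p:=(-D)^kp-\sum_{i=0}^d(-D)^i(pA_i).$$

\begin{lem}\label{iso}
If $|\g|$ is large enough, then $\|\cM w\|_{-\s,\g}\le\frac14\|w\|_{k-\s,\g}$. Consequently $\cL:X^{k-\s}_\g\to X^{-\s}_\g$ and its transpose $\cL^*:X^\s_{-\g}\to X^{\s-k}_{-\g}$ are isomorphisms.
\end{lem}

\begin{proof}
Let $\|w\|_{k-\s,\g}=\|\psi\|_{\s,-\g}=1$, and put $v=e^{-\g t}D^iw$ and $\tilde\psi=e^{\g t}\psi$. Since $0\le a_i\le k-\s-i$,
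$$\|v\|_0\le\|v\|_{a_i}\le1,\qquad\|\tilde\psi\|_\s\le1,\qquad\|\tilde\psi\|_0\le|\g|^{-\s}.$$
Given $\ve>0$, choose $A\in\cC^\infty_c$ with $\|A_i-A\|_{-a_i}\le\ve$. By (S1),
$$|\langle A_iD^iw,\psi\rangle|=|\langle A_iv,\tilde\psi\rangle|\le C\ve+\|A\|_{L^\infty}|\g|^{-\s},$$
with $C$ independent of $\ve$ and $\g$. So the norm of $\cM$ tends to $0$ as $|\g|\to\infty$. Since $D^k$ is a surjective isometry, $\cL$ is inverted by a Neumann series.
\end{proof}

From now on we fix $\g\ge1$ such that Lemma \ref{iso} holds for both $\g$ and $-\g$. Constants may depend on $\g$. On distributions supported in $[0,T]$, the norms $\|\cdot\|_{s,\g}$ and $\|\cdot\|_s$ are equivalent.

\begin{lem}\label{adjoint}
For each $\mu$, problem \eqref{adj} has exactly one solution $p^\mu\in H^\s_\loc$. It depends linearly on $\mu$ and, if $\mu\ne0$, it vanishes identically on no open interval. If $w\in X^{k-\s}_\g$ and $D^kw$ has compact support, then
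\begin{equation}\label{green}
\langle\cL w,p^\mu\rangle=\langle D^kw,\pi_\mu\rangle.
\end{equation}
\end{lem}

\begin{proof}
In terms of $q=p-\pi_\mu$, the equation reads
$$\cL^*q=\sum_i(-D)^i(\pi_\mu A_i).$$
The right hand side lies in $H^{\s-k}$ and is supported in $[0,T]$. Every solution $q\in H^\s_\loc$ is a polynomial on $(-\infty,0)$ and on $(T,\infty)$. Hence it belongs to $X^\s_{-\g}$ if and only if it vanishes for $t>T$. Existence, uniqueness and linearity now follow from Lemma \ref{iso}. Furthermore,
$$\langle\cL w,q\rangle=\langle w,\cL^*q\rangle=\langle\cM w,\pi_\mu\rangle,$$
and adding $\langle\cL w,\pi_\mu\rangle$ gives \eqref{green}.

Suppose that $p^\mu=0$ on $(t_1,t_2)$. Write $p^\mu=p_-+p_+$, where $p_-=0$ for $t>t_1$ and $p_+=0$ for $t<t_2$. Since $\cL^*$ is local, $\cL^*p_\pm=0$. Now $p_-\in X^\s_{-\g}$ and $p_+\in X^\s_\g$, and $\cL^*$ is injective on both spaces. Thus $p^\mu=0$, and so $\mu=0$.
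\end{proof}

\begin{rem}\label{quasi}
Put $A_i=0$ for $i>d$, and define $p^{[k-1]}=p$ and $p^{[i-1]}=-Dp^{[i]}-pA_i$. The adjoint equation says that $p^{[-1]}=0$. Where the $A_i$ are bounded, and in particular near $T$, the quasi-derivatives $p^{[0]},\dots,p^{[k-1]}$ are therefore locally Lipschitz. They are the costates of the reduced first order system, and the second line of \eqref{adj} means that $p^{[i]}(T)=\mu_i$.
\end{rem}

\section{Two lemmas on the singular terms}\label{twolemmas}

Assume (A), (B), (C) and fix a process $(u_o,x_o)$. We measure a perturbation $w$ of $x_o$ in two norms. The stronger one is only kept bounded, which ensures that the singular terms are defined. The linearisation takes place in the weaker norm $\wn w:=\|w\|_{k-\s,\g}$. For $0<\rho\le1$ let
$$\cB_\rho:=\big\{w\in X^{k-\s}_\g:\ \supp D^kw\subset[0,T],\ \ \|D^kw\|_{1-\s}\le1,\ \ \wn w\le\rho\big\}.$$
This set is convex. It is closed in $X^{k-\s}_\g$, because the unit ball of $H^{1-\s}$ is weakly compact. Each $w\in\cB_\rho$ vanishes for $t<0$, since it is a polynomial there and $e^{-\g t}w\in L^2$.

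For all $v\in X^{k-\s}_\g$ we have $\|j^dv\|_{L^2(0,T)}\le C\wn v$. Together with the inequality $\|\psi\|_{L^\infty}^2\le C\|\psi\|_{L^2}\|\psi\|_{H^1}$, this gives
\begin{equation}\label{ball}
\|w\|_{H^{k+1-\s}(0,T)}\le C,\qquad\sup_{[0,T]}|j^dw|\le C\rho^{1/2}\qquad\text{for }w\in\cB_\rho.
\end{equation}
In particular, the phases of the curves $x_o+w$ stay in a fixed bounded set. After a cut-off we may thus assume that $g_\nu\in H^{1-\s}(\bR)$.

For the first lemma we fix $\nu$ and omit it from the notation. For a profile $g$ we write
$$S_g(w):=b\,g(\f),\qquad S_g'(w)v:=\sum_{i=0}^{r+1}\Big((\partial_ib)\,g(\f)+b\,(\partial_i\f)\,g'(\f)\Big)v_{(i)},$$
where $b$, $\f$ and their derivatives are evaluated along $x_o+w$.

\begin{lem}\label{first}
There are $\rho_o>0$ and $C$ such that $x_o+w$ satisfies \eqref{trans} for all $w\in\cB_{\rho_o}$, and
\begin{align}
\|S_g(w)\|_{1-\s}&\le C\|g\|_{1-\s},\label{e1}\\
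\|S_g'(w)v\|_{-\s}&\le C\|g\|_{1-\s}\,\wn v,\label{e2}\\
\|S_g(w)-S_g(\tilde w)\|_{-\s}&\le C\|g\|_{1-\s}\,\wn{w-\tilde w}\label{e3}
\end{align}
for all $g\in H^{1-\s}$, $w,\tilde w\in\cB_{\rho_o}$ and $v\in X^{k-\s}_\g$.
\end{lem}

\begin{proof}
Let $\zeta$ and $\Theta$ be as in \eqref{Theta} for the curve $x_o$, and put
$$\Theta_w:=\Theta+\zeta\cdot\big(\f(t,j^r(x_o+w))-\f(t,j^rx_o)\big).$$
Near $I$, this is the phase of $x_o+w$. By \eqref{jets}, \eqref{ball} and (S2), the functions $\dot\Theta_w-1$ are bounded in $H^\s$. Since $r+1\le d$, \eqref{ball} also gives $\sup|\dot\Theta_w-\dot\Theta|\le C\rho^{1/2}$ on $\cB_\rho$. For small $\rho_o$, Lemma \ref{comp} therefore applies to all $\Theta_w$, $w\in\cB_{\rho_o}$, with $s=\s$ and one value of $R$. This proves \eqref{trans} and the bound
$$\|g\circ\Theta_w\|_{1-\s}+\|g'\circ\Theta_w\|_{-\s}\le C\|g\|_{1-\s}.$$

Along $x_o+w$, the factors $b$, $\partial_ib$ and $b\,\partial_i\f$ are bounded in $H^\s$ and supported in $I$. So (S1) gives \eqref{e1}. As in the proof of \eqref{Areg}, it also shows that the coefficient of $v_{(i)}$ in $S_g'(w)v$ has $H^{-a_i}$ norm at most $C\|g\|_{1-\s}$. Since $\|\zeta v_{(i)}\|_{a_i}\le C\wn v$, the second part of (S1) gives \eqref{e2}.

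If $g\in\cC^\infty_c$, then
$$S_g(w)-S_g(\tilde w)=\int_0^1S_g'\big(\tilde w+\tau(w-\tilde w)\big)(w-\tilde w)\,d\tau,$$
with an integrand that is continuous in $(\tau,t)$. Hence \eqref{e3} follows from \eqref{e2} for such $g$. It extends to all $g$ by density, because $S_g$ is linear in $g$ and satisfies \eqref{e1}.
\end{proof}

We take $\rho_o$ suitable for all $\nu$. For $w\in\cB_{\rho_o}$, let $\Phi_u(w)$ be the right hand side of \eqref{state} at $(u,x_o+w)$ minus its value at $(u_o,x_o)$, extended by zero outside $[0,T]$. The control enters only through $f$, and $L^1\subset H^{-\s}$. Hence there is $C_1$ such that
\begin{equation}\label{ctrl}
\|\Phi_u(w)-\Phi_{u'}(w)\|_{-\s,\g}\le C_1\dist(u,u').
\end{equation}

\begin{lem}\label{second}
For each $\ve>0$ there is $\rho\in(0,\rho_o]$ such that
\begin{equation}\label{strict}
\|\Phi_u(w)\|_{1-\s}\le\ve,\qquad\|\Phi_u(w)-\Phi_u(\tilde w)-\cM(w-\tilde w)\|_{-\s,\g}\le\ve\,\wn{w-\tilde w}
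\end{equation}
whenever $w,\tilde w\in\cB_\rho$ and $\dist(u,u_o)\le\rho$.
\end{lem}

\begin{proof}
Split $g_\nu=g_\nu^\sharp+g_\nu^\flat$ with $g_\nu^\sharp\in\cC^\infty_c$. Both $\Phi_u$ and $\cM$ split accordingly. By Lemma \ref{first}, we can take the norms $\|g_\nu^\flat\|_{1-\s}$ so small that the total contribution of the $g_\nu^\flat$ satisfies \eqref{strict} with $\ve/2$ on the whole of $\cB_{\rho_o}$.

The remaining contribution comes from $F:=f+\sum_\nu b_\nu g_\nu^\sharp(\f_\nu)$. This is a function $F(t,y,u)$ of $y=j^dx$, and it satisfies (A). By \eqref{ball}, its contribution to $\Phi_u(w)$ is pointwise at most $C\rho^{1/2}+C\mathbf 1_{\{u\ne u_o\}}$. So it is $O(\rho^{1/2})$ in $L^2$, and hence in $H^{1-\s}$.

Its contribution to the second expression in \eqref{strict} is $P(t)\,j^d(w-\tilde w)$, where
$$P(t)=\int_0^1\partial_yF\big(t,j^d(x_o+\tilde w+\tau(w-\tilde w)),u\big)\,d\tau-\partial_yF(t,j^dx_o,u_o).$$
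We have $|P|\le\omega_\rho+C\mathbf 1_{\{u\ne u_o\}}$, with
$$\omega_\rho(t):=\sup_{|y|\le C\rho^{1/2}}\big|\partial_yF(t,j^dx_o(t)+y,u_o(t))-\partial_yF(t,j^dx_o(t),u_o(t))\big|.$$
By (A) and dominated convergence, $\omega_\rho\to0$ in $L^2(0,T)$ as $\rho\to0$. Using $L^1\subset H^{-\s}$ and the Cauchy--Schwarz inequality, we get
$$\|P\,j^d(w-\tilde w)\|_{-\s,\g}\le C\big(\|\omega_\rho\|_{L^2}+\rho^{1/2}\big)\wn{w-\tilde w}.$$
For small $\rho$, the contribution of $F$ therefore also satisfies \eqref{strict} with $\ve/2$.
\end{proof}

\section{The proof of Theorem \ref{main}}\label{proofmain}

\subsection{A preliminary expansion of the terminal jet}
We first show that each control close to $u_o$ is part of a process, and we compute its terminal jet to first order. Put
$$\delta_uf(t):=f(t,j^\ell x_o(t),u(t))-f(t,j^\ell x_o(t),u_o(t)).$$

\begin{prop}\label{expansion}
Assume {\rm(A), (B), (C)} and let $(u_o,x_o)$ be a process. With each control $u$ sufficiently close to $u_o$ for $\dist$ one can associate a process $(u,x_u)$, in such a way that $x_{u_o}=x_o$, the map $u\mapsto j^{k-1}x_u(T)$ is Lipschitz for $\dist$, and, for every $\mu$,
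\begin{equation}\label{exp}
\mu\cdot\big(j^{k-1}x_u(T)-j^{k-1}x_o(T)\big)=\int_0^Tp^\mu\,\delta_uf\,dt+o\big(\dist(u,u_o)\big).
\end{equation}
\end{prop}

\begin{proof}
Let $\rho$ be given by Lemma \ref{second} for $\ve=\frac14$, and let $\dist(u,u_o)\le\min\{\rho,\rho/(2C_1)\}$. Consider the map $\Psi_u:=D^{-k}\Phi_u$ on $\cB_\rho$, where $D^{-k}$ is the inverse of the isometry $D^k:X^{k-\s}_\g\to X^{-\s}_\g$.

By Lemma \ref{iso} and \eqref{strict}, $\Psi_u$ has Lipschitz constant at most $\frac12$ for $\wn\cdot$. By \eqref{ctrl}, $\wn{\Psi_u(0)}\le\rho/2$. In view of the first estimate in \eqref{strict}, $\Psi_u$ thus maps $\cB_\rho$ into itself. It has a unique fixed point $w_u$. Clearly $w_{u_o}=0$, and \eqref{ctrl} gives
\begin{equation}\label{lip}
\wn{w_u-w_{u'}}\le2C_1\dist(u,u').
\end{equation}

The distribution $D^kw_u=\Phi_u(w_u)$ is a bounded function near $0$ and near $T$, so $w_u$ is $\cC^{k-1}$ near these points. As $w_u$ vanishes for $t<0$, we have $j^{k-1}w_u(0)=0$. Hence $x_u:=x_o+w_u|_{[0,T]}$ defines a process.

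Moreover, $w_u$ is the convolution of $D^kw_u$ with $t_+^{k-1}/(k-1)!$. Thus, for $t>T$ and $i\le k-1$,
$$D^iw_u(t)=\Big\langle D^kw_u,\frac{(t-\cdot)^{k-1-i}}{(k-1-i)!}\Big\rangle.$$
Letting $t\downarrow T$ and using \eqref{green}, we obtain
\begin{equation}\label{endjet}
\mu\cdot j^{k-1}w_u(T)=\langle D^kw_u,\pi_\mu\rangle=\langle\cL w_u,p^\mu\rangle.
\end{equation}
The first equality and \eqref{lip} prove the Lipschitz property. Finally,
$$\cL w_u=\Phi_u(0)+\big[\Phi_u(w_u)-\Phi_u(0)-\cM w_u\big],\qquad\Phi_u(0)=\delta_uf.$$
The bracket is supported in $[0,T]$. By \eqref{lip}, $w_u$ lies in any prescribed $\cB_{\rho'}$ once $\dist(u,u_o)$ is small. So Lemma \ref{second} and \eqref{lip} show that the bracket is $o(\dist(u,u_o))$ in $H^{-\s}$. Since $p^\mu\in H^\s_\loc$, \eqref{exp} follows from \eqref{endjet}.
\end{proof}

\subsection{The proof of Theorem \ref{main}}
The claims on the adjoint problem are in Lemma \ref{adjoint}. The rest is a separation argument of classical type.

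An inequality constraint that is inactive at $x_o$ is satisfied by $x_u$ for $u$ close to $u_o$. We give it the multiplier $0$ and discard it. Let $p^\alpha$ be the solution of \eqref{adj} with $\mu=-\nabla\sC_\alpha(j^{k-1}x_o(T))$. Define $V(u),E(u)\in\bR^{e+1}$ by
$$V_\alpha(u):=-\int_0^Tp^\alpha\,\delta_uf\,dt,\qquad E_\alpha(u):=\sC_\alpha(j^{k-1}x_u(T))-\sC_\alpha(j^{k-1}x_o(T)).$$
Here $V$ is defined for all controls, and $E$ for those close to $u_o$. By Proposition \ref{expansion}, $E$ is continuous and
\begin{equation}\label{EV}
E(u)=V(u)+o(\dist(u,u_o)).
\end{equation}
Let $Z$ be the convex hull of all the $V(u)$, and let $Q:=[0,\infty)^{e'+1}\times\{0\}\subset\bR^{e+1}$. Both sets contain $0$. We claim that \emph{$0$ is not an interior point of $Z+Q$.}

Suppose that it is. Then $Z+Q$ contains a simplex that contains a closed ball $B$ of centre $0$ and radius $R>0$. Decomposing the vertices and using barycentric coordinates, we find controls $u_1,\dots,u_M$ and continuous maps $c_j:B\to[0,1]$ and $q:B\to Q$ such that
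$$y=\sum_{j=1}^Mc_j(y)V(u_j)+q(y)\qquad\text{for }y\in B.$$
For $0<\ve<1/M$ and an integer $L\ge1$, let $W_j$ be the set of those $t\in[0,T]$ for which the fractional part of $Lt/T$ lies in $[(j-1)\ve,(j-1+c_j(y))\ve)$. These sets are disjoint. Let $u^{\ve,y}$ be equal to $u_j$ on $W_j$ and to $u_o$ elsewhere. It depends continuously on $y$, and $\dist(u^{\ve,y},u_o)\le MT\ve$.

For each $\psi\in L^1(0,T)$,
$$\int_{W_j}\psi\,dt\longrightarrow\ve\,c_j(y)\int_0^T\psi\,dt\qquad\text{as }L\to\infty,\text{ uniformly in }y.$$
Indeed, the error is at most $2T/L$ for the indicator function of an interval, and step functions are dense in $L^1$. We can therefore choose $L=L(\ve)$ so that $|V(u^{\ve,y})-\ve\sum_jc_j(y)V(u_j)|\le\ve^2$ on $B$. By \eqref{EV}, the continuous maps
$$G_\ve(y):=\ve^{-1}E(u^{\ve,y})+q(y)$$
converge uniformly on $B$ to the identity as $\ve\to0$.

Put $y_*=(-R/2,0,\dots,0)$. For small $\ve$, the map $y\mapsto y-G_\ve(y)+y_*$ sends $B$ into itself, so it has a fixed point by Brouwer's theorem. At this point $E(u^{\ve,y})=\ve(y_*-q(y))$. The corresponding process satisfies all terminal constraints and has a strictly smaller cost. This contradiction proves the claim.

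Since $Z+Q$ is convex, there is $\lambda\ne0$ that is non-negative on $Z+Q$, and hence on $Q$ and on $Z$. The first property gives $\lambda_0,\dots,\lambda_{e'}\ge0$. With $p=\sum_\alpha\lambda_\alpha p^\alpha$, the second gives
$$\int_0^Tp\,\delta_uf\,dt\le0\qquad\text{for every control }u.$$
Take $u$ equal to $\omega\in K$ on an arbitrary measurable set and to $u_o$ elsewhere. It follows that $\sH^{(t)}(\omega)\le\sH^{(t)}(u_o(t))$ for almost all $t$. Letting $\omega$ run through a countable dense subset of $K$ and using continuity in $\omega$, we obtain \eqref{max}. If $e=0$, then $\lambda_0>0$ and we may normalise it to $1$.\qed

\begin{rem}
By \eqref{ball} and \eqref{lip}, the proof compares $(u_o,x_o)$ only with processes for which $\dist(u,u_o)$ and $\sup|j^dx-j^dx_o|$ are arbitrarily small. Local optimality in this sense is therefore enough, and the data need only be given near the jets of $x_o$.
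\end{rem}

\section{The proof of Theorem \ref{sharp}}\label{proofsharp}

We use the second difference $\Delta_yg(t):=g(t+y)+g(t-y)-2g(t)$. It vanishes at $y=0$ together with its derivative in $y$, so it does not contribute to \eqref{coeff}. We shall see that it can still change the cost to first order. Note that
\begin{equation}\label{lac}
\Delta_\eta\cos(2^jt)=-4\sin^2(2^{j-1}\eta)\cos(2^jt),\qquad\sum_{j\ge0}2^{-j}\sin^4(2^{j-1}\eta)\ge\kappa\eta\quad(0\le\eta\le1),
\end{equation}
where $\kappa:=\frac12\sin^4\frac12$. For the inequality, keep one term with $\frac12\le2^{j-1}\eta\le1$.

\subsection{The common part of the construction}
Let $T=22$, $\mathsf s_o=0$ and $K=[0,1]$. A small number $\eta_o\in(0,1]$ will be fixed later. Choose non-negative smooth functions $a$, $b$, $\chi$, $\beta$ on $\bR$ such that:
\begin{itemize}[leftmargin=14pt]
\item $a>0$ exactly on $(0,1)$, and $\int a=\eta_o$;
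\item $\supp b\subset(2,22)$, and $b=1$ on $[3,21]$;
\item $\supp\chi\subset(5,19)$, and $\chi=1$ on $[6,18]$;
\item $\supp\beta\subset[8,16]$, and $\sum_{j\in\mathbb Z}\beta(t+2\pi j)=1$.
\end{itemize}
The last condition gives $\int\beta\psi=\int_0^{2\pi}\psi$ for $2\pi$-periodic $\psi$. The constraint on $x=(x^1,\dots,x^4)$ is
\begin{equation}\label{example}
x^1_{(k)}=a(t)u,\qquad x^2_{(k)}=c(t)x^1,\qquad x^3_{(k)}=b(t)\,\Delta_yg(t),\qquad x^4_{(k)}=\mathcal R,
\end{equation}
where $y:=x^2_{(r)}$, and the cost is $\sC_0=x^4_{(k-1)}(T)-\kappa\,x^1_{(k-1)}(T)$. It remains to choose $c$, $g$ and $\mathcal R$.

For a control $u$, set $\eta:=\int_0^1au\,dt\in[0,\eta_o]$. For $t\ge1$, $x^1$ is a polynomial with $x^1_{(k-1)}=\eta$. If $c\in\cC^\infty_c(1,2)$, then for $t\ge2$
$$y(t)=\int_1^2c(\tau)\,\frac{(t-\tau)^{k-r-1}}{(k-r-1)!}\,x^1(\tau)\,d\tau.$$
Here $c$ is multiplied by a polynomial in $\tau$ of degree at most $M=2k-r-2$. Its coefficient of $\tau^M$ is $c_*\eta$, where $c_*\ne0$ depends only on $k$ and $r$. Taking a multiple of the $M$-th derivative of a bump function, we choose $c$ with vanishing moments of order less than $M$ and with $M$-th moment $1/c_*$. Then $y(t)=\eta$ for all $t\ge2$.

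We shall take $g=D^{k-i}(\chi\Gamma)$, with $\Gamma$ continuous and $2\pi$-periodic, and with $i=\ell$ or $i=r$. Then $z:=x^3_{(i)}$ equals $\Delta_\eta(\chi\Gamma)$, which coincides with $\Delta_\eta\Gamma$ on $[7,17]$. The term $\mathcal R$ will depend only on $t$, $y$ and $z$. So \eqref{example} is solved, uniquely, by successive integrations, and $x^4_{(k-1)}(T)=\langle\mathcal R,1\rangle$ is a function $J(\eta)$ of $\eta$ alone. Our aim is the inequality
\begin{equation}\label{goal}
J(\eta)\ge2\kappa\eta\qquad\text{for }0\le\eta\le\eta_o.
\end{equation}

\subsection{The case $\s=k-\ell$}\label{caseone}
Take $i=\ell$ and
$$\Gamma=\sum_{j\ge0}(j+1)^22^{-j}\cos(2^jt),\qquad h=-\sum_{j\ge0}\frac{\cos(2^jt)}{(j+1)^2},\qquad\mathcal R=\beta(t)h(t)z.$$
Since $\Gamma\in H^s_\loc$ for all $s<1$, we have $g\in H^s$ for all $s<1-\s$. The function $h$ is continuous, so $\mathcal R$ is a part of $f$ and (A) holds. By orthogonality and \eqref{lac},
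$$J(\eta)=\int_0^{2\pi}h\,\Delta_\eta\Gamma\,dt=4\pi\sum_{j\ge0}2^{-j}\sin^2(2^{j-1}\eta)\ge2\kappa\eta.$$

\subsection{The case $\s=\frac{k-r}2$}
Take $i=r$ and
$$\Gamma=\sum_{j\ge0}2^{-j(\s+1)}\cos(2^jt),\qquad h=\sum_{j\ge0}2^{j(\s-1)}\sin(2^jt),\qquad\mathcal R=\beta(t)\,(\Delta_yh)(t+z).$$
Both $g$ and $h$ lie in $H^s_\loc$ for all $s<1-\s$. Now $\mathcal R$ is a sum of three singular terms, with profile $h$ and phases $t+z+y$, $t+z-y$ and $t+z$.

In this subsection, norms and pairings are those of $\bR/2\pi\mathbb Z$, $z$ stands for $\Delta_\eta\Gamma$, and $s:=\s-\frac14>\frac12$. From
$$\|z\|_{s'}^2\le C\sum_{j\ge0}2^{2j(s'-\s-1)}\min\{1,(2^j\eta)^4\},$$
used with $s'=s$ and $s'=s+1$, we get
\begin{equation}\label{znorm}
\|z\|_s\le C\eta^{5/4},\qquad\|z\|_{s+1}\le C\eta^{1/4}.
\end{equation}
If $\eta_o$ is small, then $|\dot z|\le\frac12$. So \eqref{trans} holds, and Lemma \ref{comp} applies uniformly to the maps $t+\tau z(t)$, $0\le\tau\le1$. In particular $\mathcal R$ is well defined and lies in every Sobolev space of order less than $1-\s$.

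Put $\theta(t)=t+z(t)$, $\tilde z=z\circ\theta^{-1}$ and $G=\Delta_\eta h$. Then $\theta^{-1}(t)=t-\tilde z(t)$ and $G$ has mean zero, so
\begin{equation}\label{J}
J(\eta)=\langle G\circ\theta,1\rangle=\langle G,1-\tilde z'\rangle=\langle G',z\rangle-\langle G',z-\tilde z\rangle.
\end{equation}
These identities are elementary when $G$ is replaced by a partial sum of its Fourier series. They pass to the limit by Lemma \ref{comp}, because the series converges in $H^{11/12-\s}$ and $z,\tilde z\in H^{s+1}$. By \eqref{lac},
$$\langle G',z\rangle=16\pi\sum_{j\ge0}2^{-j}\sin^4(2^{j-1}\eta)\ge16\pi\kappa\eta.$$
To estimate the last term of \eqref{J}, we write
$$z-\tilde z=(z\circ\theta-z)\circ\theta^{-1},\qquad(z\circ\theta-z)(t)=z(t)\int_0^1\dot z(t+\tau z(t))\,d\tau.$$
Lemma \ref{comp}, (S1) and \eqref{znorm} yield
$$\|z-\tilde z\|_s\le C\|z\|_s\|z\|_{s+1}\le C\eta^{3/2},\qquad\|z-\tilde z\|_{s+1}\le C\|z\|_{s+1}\le C\eta^{1/4}.$$
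Interpolating at $s+\frac13=\s+\frac1{12}$, we find $\|z-\tilde z\|_{\s+1/12}\le C\eta^{13/12}$. Since $\|G'\|_{-\s-1/12}\le C$, it follows that
$$J(\eta)\ge16\pi\kappa\eta-C\eta^{13/12}.$$
This gives \eqref{goal} for small $\eta_o$.

\subsection{Conclusion}
In both cases the successive integrations prove (a). The control $u_o\equiv0$ gives $x_o\equiv0$ and cost $0$. By \eqref{goal}, any control has cost $J(\eta)-\kappa\eta\ge0$, so $u_o$ is a minimiser.

Along $x_o$ all phases are equal to $t$, and the contributions to \eqref{coeff} of the three terms of each second difference cancel. Hence $A_i=\partial_if$ is bounded, and Lemma \ref{adjoint} completes the proof of (b).

The map $f$ does not depend on $x^2$, and it depends on $x^1$ only through $c(t)x^1$. The first two components of \eqref{adj} are therefore
$$(-D)^kp_2=0,\qquad(-D)^kp_1=c\,p_2,$$
with $p_2=0$ and $p_1=\kappa$ for $t>T$. Thus $p_1\equiv\kappa$ and $\sH^{(t)}(\omega)=\kappa\,a(t)\,\omega$. For no $t\in(0,1)$ is this function maximal at $u_o(t)=0$. This proves (c).\qed

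\begin{rem}\label{noctrl}
The amplitudes in Theorem \ref{main} cannot be allowed to depend on the control, even for continuous profiles. Take $\Gamma$ and $h$ from \S\ref{caseone} and add a second control $v\in[-2,2]$. Replace the last two equations of \eqref{example} by
$$x^3_{(k)}=\beta(t)\big(v\,\Delta_y\Gamma(t)+4\|\Gamma\|_{L^\infty}|v-h(t)|\big).$$
The right hand side is at least $\beta h\,\Delta_\eta\Gamma$, so $x^3_{(k-1)}(T)\ge2\kappa\eta$. Hence the control $(u,v)=(0,h)$ minimises $x^3_{(k-1)}(T)-\kappa x^1_{(k-1)}(T)$. As before $p_1\equiv\kappa$, and the maximum condition fails on $(0,1)$.
\end{rem}

\section{Suggested investigations}\label{open}

\subsection{Tangential contacts and the terminal time}
Lemma \ref{comp} relies on \eqref{trans}. If $\dot\theta_\nu$ has zeros of finite order, one may ask for a threshold that depends on the order of contact. One may also ask what happens when the singular terms remain active at $t=T$. The cost can then involve only those derivatives of $x$ that have a value at $T$. Neither situation is covered here.

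\subsection{A single singular term}
The examples of \S\ref{proofsharp} use the interaction of several phases. Theorem \ref{sharp} therefore leaves open the optimal exponent for subclasses of \eqref{state}, such as the one with $N=1$ and $f$ smooth.

\end{document}
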